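# Counterfactuals Without Pairs: Mechanics Identifies Individual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired transitions reveal the law of the outcome under each action. Individual counterfactuals depend on the joint law across actions, which is usually obtained by assuming that the outcome determines the hidden disturbance. We show that physical dynamics can replace this assumption.

Let a body obey $\ddot q=a(t)+F(q)$, where the hidden force field $F$ is drawn anew in each event from an arbitrary law on smooth fields with uniformly bounded values and derivatives. Each event executes one open-loop plan, and only the final position is recorded. We characterize exactly when two such worlds produce the same data. It follows that the distribution of the individual treatment effect is identified in every world and at every horizon. In particular, unpaired data determine the error of residual reuse, the counterfactual rule of Balestriero, LeCun and Varaku.

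The full joint law of all potential outcomes is identified unless the world puts mass on planar shears, and this exception is real. It never arises for conservative forces or in two dimensions. For analytic nonlinear systems that are bracket-generating or fully actuated Lagrangian, we identify the law of the disturbance outside a set of fields of infinite codimension. The disturbance may be infinite-dimensional, and its law needs no density or parametric form.

## 1 Introduction

A boat leaves a dock, follows a planned sequence of headings, and is photographed once. The next day it follows another plan through another current. With enough days, we learn where each plan tends to end. We never see two plans in the same current, and the two coordinates of an endpoint cannot describe a field of eddies. Can these records tell us where a different plan would have taken the boat on a given day?

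Balestriero, LeCun and Varaku [1] pose this question for world models. They show that factual laws alone leave the answer open. They then assume that actions and disturbances enter the dynamics through separate channels, and derive *residual reuse*: keep the observed prediction error and add it to the prediction for the other action. Over a transition of duration $h$, its relative error is $O(h^2)$, and two mirror-image worlds show that this rate cannot be improved in the worst case.

Their analysis leaves two gaps. The guarantee weakens as the horizon grows. Moreover, the error is the variance of an individual effect, which they can measure only with paired outcomes.

We close both gaps at the level of identification, by letting the command change during a transition. Write $Y(a)$ for the final position under the plan $a$. For Newtonian dynamics in a random force field, we prove

$$
\boxed{\ \bigl\{\operatorname{Law}Y(a)\bigr\}_{\text{short plans }a}\quad\text{determines}\quad \operatorname{Law}\bigl(Y(a')-Y(a)\bigr)\quad\text{for all plans }a,a'.\ }
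$$

The reason is that flows do not commute. Varying the order and timing of commands exposes the Lie brackets of the dynamics. Moments of one outcome coordinate then give the *joint* law of that coordinate of all brackets. Since a bracket mixes the components of the hidden field, one coordinate carries information about the others. Most of our work goes into determining exactly how much.

We obtain three results.

- **First**, we characterize observational equivalence for Newtonian worlds (Theorem 1). Individual effects have an identified distribution without any genericity assumption, and a finite randomized trial can certify residual reuse (Corollary 4).
- **Second**, we locate all remaining ambiguity. Two worlds with the same factual laws differ only on planar shears, and ambiguous worlds exist arbitrarily near every such field (Corollary 2, Proposition 3).
- **Third**, we identify the disturbance law in nonlinear systems with separate channels, including fully actuated robots with velocity-dependent disturbances and a boat among steady eddies (Theorem 5, Proposition 6).

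## 2 Individual Effects Depend on a Coupling That Is Never Observed

### 2.1 Each Event Has One Plan and One Outcome

**Worlds.** We use the separate-channel dynamics of [1],

$$
\dot s=v(s,a(t))+b(s),\qquad s(0)=s_0. \tag{1}
$$

The action channel $v$ is fixed. We treat the field $b$ itself as the disturbance, which includes every parameterization $b(s,\varepsilon)$. A *world* is a Borel probability law $\nu$ on smooth fields for which there are constants $C_\alpha$ with

$$
\sup_s\|\partial^\alpha b(s)\|\le C_\alpha\quad\text{almost surely, for every multi-index }\alpha. \tag{2}
$$

The constants may depend on the world. Fields carry the topology of locally uniform convergence of all derivatives.

**Factual laws.** A *plan* is a finite sequence of commands, each held for a chosen time. An event draws $b\sim\nu$, executes one plan chosen independently of $b$, and records one final outcome $Y(a)$. There is no feedback and no intermediate observation. The *factual laws* are the separate laws of $Y(a)$ for the admissible plans of duration at most $h_0$, where $h_0>0$ is arbitrary.

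**Counterfactuals.** The potential outcomes $Y(a)$ and $Y(a')$ use the same field. Their difference $\Delta=Y(a')-Y(a)$ is the individual treatment effect. Because an outcome need not determine the field, the complete answer to a counterfactual query is the conditional law of $Y(a')$ given $Y(a)$. A quantity is *identified* at $\nu$ if it has the same value in every world of the model that shares the factual laws of $\nu$.

Residual reuse predicts $Y(a)+\mathbb E\Delta$, so its error is $\mathbb E\Delta-\Delta$. Its relative risk is the interaction ratio of [1],

$$
\rho(a,a')=\frac{\operatorname{tr}\operatorname{Var}\Delta}{\operatorname{tr}\operatorname{Var}Y(a')}.
$$

### 2.2 Earlier Results Restrict the Disturbance

**Causal models.** Without structure, experiments do not determine counterfactuals [2], and the distribution of $\Delta$ can only be bounded [3, 4]. Multivariate identification results commonly assume that the noise maps bijectively to the outcome. They add triangular structure [5, 6], optimal transport structure [7], or informative covariates [8, 9]. Ning [10] extends residual reuse to gains and rotations that are visible in factual covariances, and shows that a spherical disturbance defeats this approach. None of these identification results covers a hidden field with more degrees of freedom than the outcome.

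**Random coefficients.** For a scalar outcome that is linear in the treatment, the Cramér–Wold device identifies the law of the coefficients [11]. With several outcomes and common regressors, their joint law is generally not identified [12]. The linearization of (1) suffers from exactly this failure, so our proof has to use the nonlinear terms.

**Ensembles of control systems.** Output distributions can determine the state distribution of a known linear system [13]. Lie brackets combined with polynomial approximation are an established tool for controlling and observing parameterized ensembles [14, 15, 16]. The moment argument of Appendix A follows that idea. Here the ensemble ranges over all fields, and the new step is to recover a field from one coordinate of its brackets. We use the symmetric product of mechanical control theory [17] and, in Section 4, the equivalence theorem of Krener and Sussmann [18, 19].

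| Query from unpaired outcomes | Model | Status | Where |
|---|---|---|---|
| Law of $\Delta$ | Unrestricted | Not identified | [1, 3, 4] |
| Individual counterfactual | Separate channels | Relative error $O(h^2)$ | [1] |
| Law of $\Delta$, and $\rho$ | Every Newtonian world | **Identified at all horizons** | Corollary 2 |
| All joint counterfactual laws | Newtonian, no planar shears | **Identified** | Corollary 2 |
| All joint counterfactual laws | Planar shears | Can be ambiguous | Proposition 3 |
| All joint counterfactual laws | Nonlinear, rich fields | **Identified** | Theorem 5 |

*Table 1: What outcomes of single plans identify.*

## 3 Newton's Law Identifies Individual Effects

Consider a body starting at rest,

$$
\ddot q=a(t)+F(q),\qquad q(0)=\dot q(0)=0,\qquad q\in\mathbb R^n, \tag{3}
$$

where $F$ satisfies (2). The outcome $Y(a)$ is the final position, and the velocity is never observed. A known constant mass matrix $M$ is absorbed by using the coordinates $M^{1/2}q$.

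All results in this section hold under either of two designs.

- **Strong actuation.** Every command in $\mathbb R^n$ is admissible, and worlds are arbitrary.
- **Weak actuation.** Only the commands $0,\kappa e_1,\dots,\kappa e_n$ are admissible, for an arbitrarily small $\kappa>0$. Worlds are carried by real-analytic fields.

### 3.1 Factual Laws Determine Every Scalar Coupling

For a field $F$, let

$$
N_F=\{w\in\mathbb R^n:\partial_wF\equiv0\}
$$

be the space of directions along which it does not vary. Let $P_F$ be the orthogonal projection onto $N_F^\perp$.

**Theorem 1 (Observational equivalence of Newtonian worlds).** *Under either design, the following are equivalent for two worlds.*

1. *They have the same factual laws.*
2. *For every $\zeta\in\mathbb R^n$, the family $(\zeta\cdot Y(a))_a$ has the same joint law in both. Here $a$ ranges over all plans, of any magnitude and duration.*
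3. *For every $\zeta\in\mathbb R^n$, the triple $(P_F,\ P_FF,\ \zeta\cdot F)$, consisting of a matrix and two functions, has the same law in both.*

(Proof in Appendix B.)

Statement 1 concerns marginals, whereas statement 2 concerns outcomes that are never observed together. For example, the theorem identifies the probability that $a'$ would carry the body farther east than $a$ in the same event.

To see how the other components of $F$ become visible, put $\phi=\zeta\cdot F$. A force transverse to $\zeta$ displaces the body and so changes the value of $\phi$ that it meets later. This reveals the transverse force along every direction in which $\phi$ varies. For almost every $\zeta$, those directions span $N_F^\perp$. The first bracket that records this effect leaves an antisymmetric matrix undetermined. Two further brackets force that matrix to vanish.

### 3.2 Planar Shears Are the Only Obstruction

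Call $F$ a *planar shear* if it is invariant under translations along some two-dimensional plane and has a nonconstant component in that plane.

**Corollary 2 (What is identified).** *Under either design:*

1. *In every world, the law of each finite combination $\sum_jc_jY(a_j)$, with $c_j\in\mathbb R$, is identified. In particular, so are the law of $\Delta$, the law of the residual-reuse error, and $\rho(a,a')$ whenever it is defined.*
2. *Two worlds with the same factual laws coincide, as measures, outside the set of planar shears.*
3. *A world is identified, together with all its joint counterfactual laws, if planar shears have probability zero. This holds whenever $n\le2$, or $F$ is almost surely a gradient, or $F$ almost surely vanishes at infinity.*

(Proof in Appendix C.1.)

The competing world in part 3 is not assumed to share the stated property. By part 2, the probability of a planar shear is itself identified, so the factual laws reveal whether the hypothesis holds.

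The next example is a bounded, inertial version of the mirror pair in [1].

**Proposition 3 (The exception is real).** *Let $F_0$ be a planar shear. Choose orthonormal coordinates $(x,w)\in\mathbb R^{n-2}\times\mathbb C$ in which $F_0$ does not depend on $w$. For $\sigma>0$ and $\varepsilon$ uniform on the unit circle, the two worlds*

$$
F_\pm(x,w)=F_0(x)+\sigma\bigl(0,e^{\pm ix_1}\varepsilon\bigr)
$$

*have the same outcome law under every plan, but different counterfactuals.*

(Proof in Appendix C.2.)

### 3.3 A Finite Randomized Trial Certifies Residual Reuse

Identification with no exceptional worlds yields a uniform statement. Fix the constants in (2), and let $\mathcal K$ be the set of fields that obey them. Under weak actuation, take $C_\alpha\le C^{|\alpha|+1}\alpha!$, so that these fields are analytic.

**Corollary 4 (Unpaired certificates).** *For any plans $a,a'$, continuous function $\psi:\mathbb R^n\to\mathbb R$ and tolerance $\tau>0$, there are admissible plans $a_1,\dots,a_K$ of duration at most $h_0$ and bounded continuous functions $f_1,\dots,f_K$ such that*

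$$
\Bigl|\psi\bigl(Y(a')-Y(a)\bigr)-\sum_{k=1}^Kf_k\bigl(Y(a_k)\bigr)\Bigr|\le\tau
\qquad\text{for every }F\in\mathcal K.
$$

(Proof in Appendix C.3.)

Each term of the sum involves one plan, so its mean can be estimated on separate events. With $m$ events per plan, the sum of the sample means estimates $\mathbb E\psi(\Delta)$ with root-mean-square error at most

$$
\tau+m^{-1/2}\sum_k\|f_k\|_\infty
$$

in every world on $\mathcal K$. Linear and quadratic $\psi$ give the risk of residual reuse.

## 4 Separate Channels Identify Counterfactuals in Nonlinear Systems

We return to (1) on a connected open set in $\mathbb R^d$, with finitely many commands. The fields $v(\cdot,c)$ and $b$ are real-analytic, and (2) is needed only on a fixed neighborhood of $s_0$. The outcome is the final state, with a cemetery value if the trajectory leaves the domain. We cover two classes.

- **Kinematic systems.** The differences $v(\cdot,c)-v(\cdot,c')$ and their iterated Lie brackets span $\mathbb R^d$ at $s_0$. The field $b$ is unrestricted.
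- **Lagrangian systems.** The state is $(q,\dot q)$, and
$$
M(q)\ddot q=\tau_{\rm act}(q,c)+\tau_{\rm hid}(q,\dot q).
$$
The invertible mass matrix $M$ and the actuation $\tau_{\rm act}$ are fixed. The differences $\tau_{\rm act}(q_0,c)-\tau_{\rm act}(q_0,c')$ span the force space. The random force $\tau_{\rm hid}$ is unrestricted and includes gravity, Coriolis terms and drag.

Write $X_c=v(\cdot,c)+b$. A *Lie word* is a formal linear combination of iterated brackets of the symbols $X_c$, including the symbols themselves. For each $b$, it defines a vector field $Z$, whose first component we denote by $Z^1$.

**Definition (Rich field).** A field $b$ is *rich* if:

1. the pairs $(Z(s_0),\nabla Z^1(s_0))$ fill $\mathbb R^{2d}$ as $Z$ ranges over the Lie words;
2. some Lie word has $Z(s_0)=0$, $DZ(s_0)=0$ and $\nabla^2Z^1(s_0)$ positive definite.

Richness concerns one realization of the field and is witnessed by finitely many derivatives. It places no condition on how probability is distributed among rich fields.

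**Theorem 5 (Identification of the disturbance law).** *For a kinematic or Lagrangian system, two worlds with the same factual laws coincide on the set of rich fields. If almost every field of a world is rich, that world is identified among all analytic worlds of the same system. So are its joint counterfactual laws, for all sources, plans and horizons.*

(Proof in Appendix D.1.)

**Proposition 6 (Richness is typical).**

1. *For each kinematic or Lagrangian system and each $r$, there is a $k$ such that the $k$-jets at $s_0$ of non-rich fields lie in an algebraic set of codimension at least $r$ among admissible jets.*
2. *Consider the planar boat $\dot s=a+b(s)$ with three non-collinear commands. Suppose $b$ is a uniform flow plus finitely many nonzero divergence-free sinusoidal waves, whose frequencies are distinct up to sign and not all parallel. Then $b$ is rich.*

(Proof in Appendix D.2.)

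Part 2 covers the three-wave current of [1] when its eddies are steady and not all parallel. The joint law of its mean flow, amplitudes, wave vectors and phases is determined by two-dimensional endpoints.

**Why the channels must be separate.** Let $\dot s=\Gamma a$ in the plane, where $\Gamma$ is a uniform rotation in one world and a uniform reflection in the other. Every plan has the same outcome law in both, but the counterfactuals are mirror images. Our proof first determines the dynamics up to a change of state coordinates. The fixed action channel is what removes that freedom.

## 5 Conclusion

**For causal inference, dynamics can replace assumptions on the noise.** In the Newtonian class, marginals of potential outcomes determine the distribution of their differences. Away from planar shears, they determine the entire causal model.

**For world models, factual accuracy over plans constrains counterfactuals.** In the identified cases, a generative model of the stated form that matches the outcome law of every short plan has the correct counterfactual laws at every horizon. This is consistent with the worst-case bound of [1], whose two worlds are built from planar shears.

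**Limitations.** These are identification results. We give no bound on the number of plans or the size of the functions in Corollary 4, and estimation may be badly conditioned. Exact identification uses plans with arbitrarily many switches, whereas [1] holds one command per transition.

The field must stay fixed during an event. Some persistence is necessary, since the one-point motion of a flow that is white in time does not determine the flow [20]. The bounds (2) exclude Gaussian tails and contacts. Finally, Theorem 1 is a complete characterization only for constant mass and position-dependent forces. Theorem 5 gives a sufficient condition in the broader classes.

**Open directions.** It remains to determine the statistical cost of identification, and what a fixed number of switches can reveal. We also do not know whether the law of $\Delta$ is identified without exception in the systems of Section 4.

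## Appendix A. Outcome Marginals Determine a Joint Law of Brackets

Vector fields act as derivations, with $[X,Z]=XZ-ZX$. A tilde marks objects in the second world.

**Lemma 7.** *Consider two worlds with countably many commands $c$. Suppose that each field $X_c$ and each of its derivatives has a deterministic bound on a fixed neighborhood of $s_0$. Let $u$ be an affine function with $u(s_0)=0$. Suppose that $u$ of the final state has the same law in both worlds for every plan of duration at most $h_0$.*

*Then the worlds have a coupling under which, almost surely,*

$$
Zu(s_0)=\tilde Zu(s_0)\qquad\text{for every Lie word }Z.
$$

*If a command $0$ satisfies $X_0u(s_0)=0$ for every field, the coupling can also be chosen so that $X_0^2u(s_0)=\tilde X_0^2u(s_0)$.*

*Proof.* Hold the commands $c_1,\dots,c_r$ for times $t_1,\dots,t_r\ge0$, and let $s(t)$ be the final state. For every integer $j\ge0$,

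$$
\partial_{t_1}\cdots\partial_{t_r}\,u(s(t))^j\big|_{t=0}=X_{c_1}\cdots X_{c_r}(u^j)(s_0).
$$

The deterministic bounds allow these one-sided derivatives to pass through the expectation. Hence the right side has the same mean in both worlds. By linearity, the same holds with any product of Lie words in place of $X_{c_1}\cdots X_{c_r}$.

Apply the Leibniz rule to $Z_1\cdots Z_k(u^k)$. A term vanishes at $s_0$ unless every factor $u$ receives a derivative. Therefore

$$
Z_1\cdots Z_k(u^k)(s_0)=k!\prod_{j=1}^kZ_ju(s_0).
$$

If $X_0u(s_0)=0$, we have more generally

$$
Z_1\cdots Z_kX_0^{2l}(u^{k+l})(s_0)=\frac{(k+l)!\,(2l)!}{2^l\,l!}\,\bigl(X_0^2u(s_0)\bigr)^l\prod_{j=1}^kZ_ju(s_0).
$$

Indeed, at least $l$ factors receive none of the $Z_j$. In a nonzero term, each such factor receives at least two copies of $X_0$. So there are exactly $l$ of them, each receives exactly two copies, and every other factor receives a single $Z_j$.

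Choose a countable basis of Lie words. The variables $Zu(s_0)$ for this basis, together with $X_0^2u(s_0)$ in the second case, are bounded. They have the same mixed moments in both worlds, hence the same joint law. Draw their values from this law, and then draw each field from its regular conditional distribution. This gives the coupling. ∎

## Appendix B. Proof of Theorem 1

Throughout this appendix, force fields are smooth and bounded, with all derivatives bounded.

### B.1 Almost Every Component Sees All Directions of Variation

The *spectrum* $\operatorname{sp}f$ is the support of the distributional Fourier transform of $f$. Call $\zeta$ *good for $F$* if the gradients of $\zeta\cdot F$ span $N_F^\perp$.

**Lemma 8.** *For a bounded smooth scalar function $f$, the vectors $\nabla f(x)$ and the set $\operatorname{sp}f$ have the same linear span. For each $F$, every $\zeta$ outside a finite union of proper subspaces is good.*

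*Proof.* If $\partial_wf=0$, then $\operatorname{sp}f\subset w^\perp$. Conversely, suppose $\operatorname{sp}f\subset w^\perp$. Let $\chi$ be a Schwartz function with compactly supported Fourier transform. The distribution $\hat\chi\hat f$ has finite order and is supported in $w^\perp$, so a power of $w\cdot\eta$ annihilates it. Thus $f*\chi$ is a polynomial along each line in direction $w$. It is bounded, so it is constant along these lines. Letting $\chi$ run through an approximate identity gives $\partial_wf=0$. This proves the first claim.

Consequently, $N_F^\perp$ has a basis $\eta_1,\dots,\eta_r$ in which each $\eta_j$ lies in the spectrum of some component of $F$. Each set $\{\zeta:\eta_j\notin\operatorname{sp}(\zeta\cdot F)\}$ is a proper linear subspace. Every $\zeta$ outside their union is good. ∎

### B.2 One Component of the Symmetric Products Determines the Others

The symmetric product of two vector fields is

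$$
\langle G:H\rangle=DG\,H+DH\,G.
$$

A *probe* is an expression built from the fields $\partial^\alpha F(\cdot+y)$, with $|\alpha|\ge1$ and $y\in\mathbb R^n$, by symmetric products and linear combinations. Translates of probes are probes. We write $G$ and $\tilde G$ for the same probe evaluated on $F$ and $\tilde F$.

**Lemma 9 (Rigidity).** *Suppose $\zeta$ is good for $F$ and $\tilde F$, and $\zeta\cdot G\equiv\zeta\cdot\tilde G$ for every probe. Then $P_F=P_{\tilde F}=:P$, and $PG\equiv P\tilde G$ for every probe.*

*Proof.* We use the following fact twice. A function of three arguments that is antisymmetric in the first two and symmetric in the last two vanishes, because

$$
t_{123}=-t_{213}=-t_{231}=t_{321}=t_{312}=-t_{132}=-t_{123}. \tag{4}
$$

The probes $\partial_iF$ show that $\phi=\zeta\cdot F$ and $\zeta\cdot\tilde F$ have the same gradient. By goodness, $N_F=N_{\tilde F}$. Put $W=N_F^\perp$. If $W=0$, there is nothing more to prove. All probes are invariant along $N_F$, so we regard them as functions on $W$.

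For probes $G,H$, write $g=\zeta\cdot G$ and $h=\zeta\cdot H$. Invariance along $N_F$ gives, in either world,

$$
P\langle G:H\rangle=\langle PG:PH\rangle,\qquad
\zeta\cdot\langle G:H\rangle=\nabla g\cdot PH+\nabla h\cdot PG. \tag{5}
$$

The vectors $\nabla g(x)$, over all probes and points, span $W$. Indeed, if $w\in W$ is orthogonal to every $\nabla\partial_i\phi(x)$, then $\partial_w\phi$ is constant. Boundedness makes this constant zero, and goodness gives $w=0$.

Define the difference and the midpoint

$$
\delta G=P\tilde G-PG,\qquad U_G=\tfrac12(P\tilde G+PG).
$$

Bilinearity gives

$$
\delta\langle G:H\rangle=\langle U_G:\delta H\rangle+\langle\delta G:U_H\rangle, \tag{6}
$$

$$
U_{\langle G:H\rangle}=\langle U_G:U_H\rangle+\tfrac14\langle\delta G:\delta H\rangle. \tag{7}
$$

Since $G$ and $H$ can be translated independently, identities bilinear in them hold with $G$ evaluated at $x$ and $H$ at an unrelated point $y$.

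*Step 1: the discrepancy is given by one antisymmetric matrix.* Subtract the second identity of (5) between the two worlds:

$$
\nabla g(x)\cdot\delta H(y)+\nabla h(y)\cdot\delta G(x)=0. \tag{8}
$$

Fix pairs $(H,y)$ whose gradients $\nabla h(y)$ form a basis of $W$. Then (8) expresses $\delta G(x)$ as a fixed linear function of $\nabla g(x)$. Thus there is a constant linear map $A:W\to W$ with

$$
\delta G=A\nabla g\qquad\text{for every probe }G. \tag{9}
$$

Substituting into (8) gives $A^\top=-A$.

*Step 2: midpoints are constant along the range of $A$.* Averaging (5) over the two worlds gives

$$
\zeta\cdot\langle G:H\rangle=\nabla g\cdot U_H+\nabla h\cdot U_G.
$$

Apply (9) to the probe $\langle G:H\rangle$ to obtain

$$
\delta\langle G:H\rangle=A\nabla^2g\,U_H+A\,DU_H^\top\nabla g+A\nabla^2h\,U_G+A\,DU_G^\top\nabla h.
$$

On the other hand, (6) and (9) give

$$
\delta\langle G:H\rangle=DU_G\,A\nabla h+A\nabla^2h\,U_G+A\nabla^2g\,U_H+DU_H\,A\nabla g.
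$$

Set $E_G=DU_G\,A-A\,DU_G^\top=DU_G\,A+(DU_G\,A)^\top$, a symmetric matrix. Comparing the two expressions yields

$$
E_G(x)\nabla h(y)+E_H(y)\nabla g(x)=0.
$$

For three pairs $(G_j,x_j)$, the quantity

$$
t_{123}=\nabla g_3(x_3)\cdot E_{G_1}(x_1)\nabla g_2(x_2)
$$

is therefore antisymmetric in $1,2$ and symmetric in $2,3$. It vanishes by (4). Since the gradients span $W$, we get $E_G=0$ for every probe.

Hence $w\cdot\partial_{Aw'}U_G$ is antisymmetric in $w,w'$. Apply (4) to $w\cdot\partial_{Aw'}\partial_{Aw''}U_G$. All second derivatives of $U_G$ along the range of $A$ vanish. As $U_G$ is bounded,

$$
\partial_{Aw}U_G=0\qquad\text{for every }w\in W\text{ and every probe }G. \tag{10}
$$

*Step 3: the matrix vanishes.* By (10), the fields $U_G$, $U_H$ and $U_{\langle G:H\rangle}$ are invariant along the range of $A$. So is $\langle U_G:U_H\rangle$. Equations (7) and (9) then give $\partial_{Aw}\langle A\nabla g:A\nabla h\rangle=0$. With independent translations, this reads

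$$
Aw\cdot(\nabla_x+\nabla_y)\Bigl[A\nabla^2g(x)A\nabla h(y)+A\nabla^2h(y)A\nabla g(x)\Bigr]=0.
$$

This is a constant-coefficient equation for $g(x)h(y)$, whose spectrum is $\operatorname{sp}g\times\operatorname{sp}h$. Its symbol must vanish on that set:

$$
\bigl((\eta+\theta)\cdot Aw\bigr)\,(\eta\cdot A\theta)\,A(\eta-\theta)=0
\qquad(\eta\in\operatorname{sp}g,\ \theta\in\operatorname{sp}h,\ w\in W).
$$

Suppose $\eta\cdot A\theta\ne0$. Since $\eta\cdot A(\eta\pm\theta)=\pm\eta\cdot A\theta$, both vectors $A(\eta\pm\theta)$ are nonzero. The symbol is then nonzero for $w=A(\eta+\theta)$, a contradiction.

Thus $\eta\cdot A\theta=0$ on all these spectra. By Lemma 8, they span $W$, so $A=0$. Equation (9) completes the proof. ∎

### B.3 From Factual Laws to Probes

We now prove that statement 1 of Theorem 1 implies statement 3. On phase space, with $p=\dot q$, put

$$
X_{y,c}=p\cdot\partial_q+\bigl(F(q+y)+c\bigr)\cdot\partial_p,
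\qquad c\in\{0,\kappa e_1,\dots,\kappa e_n\},
$$

taking $\kappa=1$ under strong actuation. Write $X=X_{0,0}$. The *available shifts* are $y=0$ under weak actuation and $y\in\mathbb Q^n$ under strong actuation.

*Strong actuation simulates shifts.* Let $c(t)$ and $y(t)$ be step functions on $[0,T]$, with $T\le h_0$. Let $\gamma$ satisfy $\gamma(0)=\dot\gamma(0)=0$ and have a step function as its second derivative. Under the plan $c+\ddot\gamma$, the deviation $z=q-\gamma$ obeys

$$
\ddot z=c(t)+F(z+\gamma(t)),\qquad z(0)=\dot z(0)=0.
$$

The law of $z(T)=Y(c+\ddot\gamma)-\gamma(T)$ is the same in both worlds. Such paths $\gamma$ are dense in $L^1([0,T];\mathbb R^n)$, since they approximate every smooth function supported in $(0,T)$. By Grönwall's inequality, $z(T)$ depends continuously on $\gamma\in L^1$. Letting $\gamma\to y$ shows that the final position laws agree for plans made of the fields $X_{y,c}$.

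*The coupling.* Goodness is a Borel condition on $(\zeta,F)$, because it compares ranks of gradients at countably many points. By Lemma 8 and Fubini's theorem, almost every $\zeta$ is almost surely good in both worlds. Fix such a $\zeta$.

Apply Lemma 7 with $u=\zeta\cdot q$ to the fields $X_{y,c}$ with available shifts. At the source, $Xu=0$ and $X^2u=\zeta\cdot F(0)$. We obtain a coupling in which, almost surely,

$$
Zu(0,0)=\tilde Zu(0,0)\ \text{ for all Lie words},\qquad \zeta\cdot F(0)=\zeta\cdot\tilde F(0). \tag{11}
$$

Fix a pair $(F,\tilde F)$ with these almost-sure properties.

*Probes are brackets.* For a field $G(q)$, write $G^\uparrow=G\cdot\partial_p$. The fields $\partial_{p_i}$ are multiples of differences of commands. Direct computation gives

$$
[\partial_{p_i},X]=\partial_{q_i},\qquad
[\partial_{q_i},X_{y,0}]=(\partial_iF(\cdot+y))^\uparrow,\qquad
[\partial_{q_i},G^\uparrow]=(\partial_iG)^\uparrow,
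$$

$$
[X,G^\uparrow]=-G\cdot\partial_q+(DG\,p)\cdot\partial_p,\qquad
[H^\uparrow,[X,G^\uparrow]]=\langle G:H\rangle^\uparrow.
$$

Thus $G^\uparrow$ is a Lie word whenever the probe $G$ uses only available shifts. Since $[X,G^\uparrow]u=-\zeta\cdot G$, equation (11) gives $\zeta\cdot G(0)=\zeta\cdot\tilde G(0)$ for these probes.

This equality extends to every probe and every point. Consider an iterated product of the fields $\partial^{\alpha_j}F(\cdot+y_j)$, for $j=1,\dots,k$. Its value at $0$ is continuous in $(y_1,\dots,y_k)$, which settles the extension to all shifts under strong actuation. Under weak actuation, that value is analytic in the shifts. By multilinearity, its derivatives at zero are values of probes with zero shifts, so the identity theorem applies. Finally, evaluating a probe at $x$ amounts to adding $x$ to every shift.

Lemma 9 now gives $P_F=P_{\tilde F}=P$ and $P\,DF=P\,D\tilde F$. The functions $\phi=\zeta\cdot F$ and $\zeta\cdot\tilde F$ have equal gradients and agree at $0$, so they coincide.

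*The constant part of $PF$.* Write a phase-space field as $Z=(Z^q,Z^p)$. Then

$$
[X,Z]=(XZ^q-Z^p,\ XZ^p-DF\,Z^q).
$$

Starting from $G^\uparrow$, we find

$$
\operatorname{ad}_X^2G^\uparrow=\bigl(-2DG\,p,\ \ D^2G[p,p]+DG\,F+DF\,G\bigr),
$$

and hence

$$
(\operatorname{ad}_X^3G^\uparrow)u(0,0)=-3\nabla g(0)\cdot F(0)-\nabla\phi(0)\cdot PG(0).
$$

The last term is the same for $F$ and $\tilde F$. By (11), the vector $w=F(0)-\tilde F(0)$ is therefore orthogonal to $\nabla g(0)$ for every probe with available shifts.

Take $g=\partial^\alpha\phi(\cdot+y)$ with $|\alpha|\ge1$. By continuity or analyticity, $\partial_w\phi$ is constant, and by boundedness it is zero. Goodness gives $Pw=0$. Thus $PF=P\tilde F$.

The triples in statement 3 agree under the coupling, so they have the same law for almost every $\zeta$. They depend continuously on $\zeta$ for each field, so their laws agree for every $\zeta$.

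### B.4 The Remaining Implications

Since $F(q)=F(P_Fq)$, the projection $\bar q=P_Fq$ solves the closed equation

$$
\ddot{\bar q}=P_Fa+(P_FF)(\bar q).
$$

For a plan of any duration $T$,

$$
\zeta\cdot Y(a)=\int_0^T(T-t)\bigl[\zeta\cdot a(t)+(\zeta\cdot F)(\bar q(t))\bigr]\,dt.
$$

The whole family $(\zeta\cdot Y(a))_a$ is therefore a measurable function of the triple. Hence statement 3 implies statement 2. Statement 2 implies statement 1 by the Cramér–Wold theorem. ∎

## Appendix C. Proofs of the Newtonian Consequences

### C.1 Proof of Corollary 2

Theorem 1 identifies the law of $\zeta\cdot\sum_jc_jY(a_j)$ for every $\zeta$. The Cramér–Wold theorem proves part 1.

For part 2, let $\mathcal R$ be the set of fields for which $(I-P_F)F$ is constant. A field is not a planar shear exactly when it lies in $\mathcal R$ or has $\dim N_F=1$. Note that $\mathcal R$ contains all fields with $N_F=0$.

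Suppose $N_F=\mathbb Rw$. If $\zeta\cdot w\ne0$, then

$$
F=P_FF+\frac{\zeta\cdot F-\zeta\cdot P_FF}{\zeta\cdot w}\,w.
$$

By Fubini's theorem, some fixed $\zeta$ meets this condition for almost every such field in both worlds. The triple then determines $F$, so the worlds coincide on $\{\dim N_F=1\}$.

For $F\notin\mathcal R$, the vectors $\zeta$ for which $\zeta\cdot(I-P_F)F$ is constant form a proper subspace. Thus, for almost every $\zeta$, the triple determines membership in $\mathcal R$ almost surely in both worlds. On $\mathcal R$, write $c=(I-P_F)F$. For every bounded Borel function $\Psi$, the quantity

$$
\mathbb E\bigl[\mathbf 1_{\mathcal R}\,\Psi(P_FF)\,e^{i\zeta\cdot c}\bigr]
$$

agrees between the worlds for almost every $\zeta$, and hence for all $\zeta$ by continuity. Fourier uniqueness determines the law of $(P_FF,c)$ on $\mathcal R$. This proves part 2.

If one world gives full mass to the complement of the planar shears, part 2 forces the other world to equal it. It remains to check the three listed cases.

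- For $n=1$ there is no plane, and for $n=2$ a field invariant along a plane is constant.
- For a gradient field and $w\in N_F$, we have $\nabla(w\cdot F)=\partial_wF=0$.
- A field that vanishes at infinity and is invariant along a line is zero.

So none of these fields is a planar shear. ∎

### C.2 Proof of Proposition 3

The coordinate $x(t)$ is deterministic and the same in both worlds. For a plan of duration $T$, put

$$
c(a)=\int_0^T(T-t)e^{ix_1(t)}\,dt.
$$

Let $m(a)$ be the outcome under $F_0$. The two outcomes are

$$
m(a)+\sigma\bigl(0,c(a)\varepsilon\bigr)\qquad\text{and}\qquad m(a)+\sigma\bigl(0,\overline{c(a)}\varepsilon\bigr).
$$

They have the same law by rotation invariance.

When $c(a)\neq0$, the first world multiplies the observed residual by $c(a')/c(a)$ to obtain the counterfactual residual. The second multiplies it by the complex conjugate. For a constant command,

$$
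c(a)=\frac{T^2}{2}+\frac{iT^4}{24}\bigl(a_1+F_{0,1}(0)\bigr)+O(T^6).
$$

For $a_1\ne a_1'$ and small $T$, the ratio is not real, so the counterfactuals differ. ∎

### C.3 Proof of Corollary 4

The set $\mathcal K$ is compact by the Arzelà–Ascoli theorem. Every map $F\mapsto Y(a)$ is continuous on it by Grönwall's inequality. Let $\mathcal S\subset C(\mathcal K)$ be the span of the functions $f(Y(a))$, for bounded continuous $f$ and admissible plans of duration at most $h_0$.

A signed measure that annihilates $\mathcal S$ has total mass zero. If it is nonzero, its Jordan decomposition makes it a multiple of the difference of two worlds with the same factual laws. By Corollary 2, it annihilates $\psi(\Delta)$. The Hahn–Banach and Riesz representation theorems therefore place $\psi(\Delta)$ in the uniform closure of $\mathcal S$. ∎

## Appendix D. Proofs for Nonlinear Systems

### D.1 Proof of Theorem 5

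We use the following classical result.

**Equivalence theorem [18, 19].** *Let $(X_c)$ and $(\tilde X_c)$ be finite families of analytic vector fields near $s_0\in\mathbb R^d$. Suppose that the values of the Lie words at $s_0$ span $\mathbb R^d$ for each family, and that the same Lie words vanish at $s_0$ for both. Then there is a local analytic diffeomorphism $\psi$ with $\psi(s_0)=s_0$ and $D\psi\,X_c=\tilde X_c\circ\psi$ for every $c$.*

Apply Lemma 7 with $u$ equal to the first coordinate of $s-s_0$. It suffices to show that a coupled pair $(b,\tilde b)$ is equal whenever $b$ is rich. The same argument applies with the roles exchanged, so the two measures then coincide on rich fields.

Let $\mathfrak f$ be the free Lie algebra on the commands. The coupling gives a common linear functional on $\mathfrak f$,

$$
\ell(Z)=Z^1(s_0)=\tilde Z^1(s_0).
$$

Let $\mathfrak k$ and $\tilde{\mathfrak k}$ be the subalgebras of words that vanish at $s_0$ for $b$ and $\tilde b$. Both lie in $\ker\ell$ and have codimension at most $d$.

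*Step 1: the two subalgebras coincide.* Using $b$, define $j(Z)=(Z(s_0),\nabla Z^1(s_0))$. Richness makes $j:\mathfrak f\to\mathbb R^{2d}$ surjective. Moreover,

$$
\ell([Z_1,Z_2])=Z_1(s_0)\cdot\nabla Z_2^1(s_0)-Z_2(s_0)\cdot\nabla Z_1^1(s_0)
$$

is the standard symplectic form evaluated on $j(Z_1)$ and $j(Z_2)$.

This form vanishes on $j(\tilde{\mathfrak k})$, so that space has dimension at most $d$. Hence $\tilde{\mathfrak k}+\ker j$ has codimension at least $d$. It follows that $\ker j\subset\tilde{\mathfrak k}$ and that $\tilde{\mathfrak k}$ has codimension exactly $d$.

Let $C$ be the word in the second richness condition. Then $C\in\ker j\subset\tilde{\mathfrak k}$. For $Z\in\tilde{\mathfrak k}$, the word $[Z,[Z,C]]$ also lies in $\tilde{\mathfrak k}$. Evaluate $\ell$ on this word using $b$. Since $C$ and its Jacobian vanish at $s_0$,

$$
0=\ell([Z,[Z,C]])=Z(s_0)^\top\,\nabla^2C^1(s_0)\,Z(s_0).
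$$

Positive definiteness gives $Z(s_0)=0$. Thus $\tilde{\mathfrak k}\subset\mathfrak k$. By richness, $\mathfrak k$ also has codimension $d$, so the two are equal.

*Step 2: the action channel fixes the coordinates.* The equivalence theorem supplies a local diffeomorphism $\psi$. The differences $X_c-X_{c'}$ do not depend on the disturbance, so $\psi$ preserves each of them and their brackets.

A local diffeomorphism that fixes a point and preserves a frame of vector fields is the identity near that point. Indeed, it commutes with their flows, whose compositions cover a neighborhood. This proves $\psi=\mathrm{id}$ in the kinematic case.

In the Lagrangian case, choose differences of commands of the form $(0,E_i(q))$, with $(E_i)$ a frame near $q_0$. Because $\psi$ preserves these fields, its position component does not depend on $\dot q$. Call that component $\chi(q)$. The position component of $D\psi\,X_c=\tilde X_c\circ\psi$ gives

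$$
\psi(q,\dot q)=(\chi(q),D\chi(q)\dot q).
$$

Preservation of $(0,E_i)$ now says $D\chi\,E_i=E_i\circ\chi$. Thus $\chi$ fixes $q_0$ and preserves a frame, so again $\psi=\mathrm{id}$.

In both cases $b=\tilde b$ near $s_0$. By analyticity, they agree on the whole domain. ∎

### D.2 Proof of Proposition 6

*Part 1.* In the kinematic case, some difference of commands $V$ is nonzero at $s_0$. Choose analytic coordinates in which $V=\partial_1$, fix a command $c$, and consider

$$
\operatorname{ad}_V^{4j}X_c=\partial_1^{4j}X_c,\qquad j=1,\dots,J.
$$

Their 3-jets involve disjoint sets of Taylor coefficients of $b$. The map from the $(4J+3)$-jet of $b$ to this $J$-tuple of 3-jets is therefore affine and surjective.

If the space of 3-jets has dimension $D\le J$, the tuples that fail to span it form an algebraic set of codimension $J-D+1$. Outside its preimage, Lie words realize every 2-jet. This property does not depend on coordinates and implies richness. Take $J$ large enough that $J-D+1\ge r$.

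In the Lagrangian case, write $\dot q=E(q)p$, where the columns of $E$ are the frame of Appendix D.1. Then $V=\partial_{p_1}$ is a difference of commands. The displayed words have zero position component, and the 3-jets of their $p$-components are arbitrary. Outside an algebraic set of arbitrarily large codimension, they span the 3-jets of all fields with zero position component.

For such a field $Z$, the position component of $[X_c,Z]$ is $-E(q)Z^p$. These brackets realize any 2-jet of the position component, and adding fields with zero position component adjusts the other one. So every 2-jet is realized.

*Part 2.* Differences of commands give both translations. Brackets with translations differentiate $b$. In the complexified algebra, linear combinations of these derivatives isolate each wave with stream function $e^{i\eta\cdot s}$.

The bracket of waves with frequencies $\eta$ and $\theta$ has stream function

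$$
\pm\det(\eta,\theta)\,e^{i(\eta+\theta)\cdot s}.
$$

Starting from two nonparallel frequencies, we obtain every $k\eta+l\theta$ with $k,l\ge1$. No nonzero polynomial vanishes at all these frequencies, so the corresponding exponentials span all 3-jets of stream functions. Taking real parts, Lie words realize every 2-jet of a field $(\partial_2\Psi,-\partial_1\Psi)$.

The first richness condition follows because $\partial_1\Psi$, $\partial_2\Psi$, $\partial_1\partial_2\Psi$ and $\partial_2^2\Psi$ can be prescribed independently at $s_0$. For the second, put $x=s-s_0$ and take

$$
\Psi=x_1^2x_2+\tfrac13x_2^3.
$$

The resulting field and its Jacobian vanish at $s_0$, and its first component is $x_1^2+x_2^2$. ∎
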